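# On the Capacity of the Poisson Multiple Access Channel with Detector Dead Time: When Is Memoryless Signaling Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the peak-limited $M$-user Poisson multiple access channel (MAC) without feedback when the dead time of the receiver can cover several sampling slots. The detector is nonparalyzable, its dead times are i.i.d. copies of a variable $D$ with finite mean, and the receiver knows when it is armed. We first show that the whole capacity region is single-letter if $\mathbb P(D\ge k)$ is a renewal sequence. We then prove that this condition is also necessary whenever an optimal memoryless input has two active users, as happens when the two largest peak powers are equal. In that case, for every other dead-time law, including every fixed positive dead time, inputs with memory raise the sum rate without changing the output distribution. Finally, we show that the gain persists for a continuous-time detector with fixed dead time $\tau$ and two active users. When the two largest peak powers are equal, its exact order as $\tau\to0$ is $\tau^2$.

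## I. Introduction

Optical links with weak received signals, such as ultraviolet scattering links, rely on photon-counting detectors. After each detection such a device is blind for a period called the dead time. When several users share one detector, a photon from any of them blinds it for all.

The ideal photon counter is modeled by the Poisson channel, whose single-user capacity is attained by fast on-off keying (OOK) [3]. Lapidoth and Shamai found the capacity region of the two-user Poisson MAC [4], and its sum-rate capacity with unequal powers was analyzed in [5].

For a receiver with dead time, Jiang, Gong, Wang and Xu studied the single-user capacity [2] and the two-user sum-rate capacity [1]. They take the sampling interval to be at least the dead time, which makes the channel memoryless. A longer dead time creates memory that depends on the inputs. For one user, Wang obtained low-power asymptotics [6]. Thomas and Eckford showed that i.i.d. inputs are optimal for a receptor channel with a geometric insensitive period [7]. For several users, the general theory of finite-state MACs provides multi-letter expressions [8]. It does not say when they reduce to a single letter.

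In this paper, we answer that question for nonparalyzable detectors whose armed periods are known to the receiver. Memoryless OOK achieves a single-letter region that depends on the dead time only through its mean. We prove that this is the capacity region, for any number of users and any powers, if the tail of the dead time is a renewal sequence [9]. If the tail is not a renewal sequence and two users are active, the sum-rate capacity is strictly larger than the single-letter value. The standard fixed dead time is on the second side of this dichotomy.

The reason is that the channel is used only when the detector is armed. Conditioning on that event can correlate independent users, much as feedback does. The renewal condition identifies exactly when two active users cannot profit from this correlation.

We then remove the sampler. With fixed dead time $\tau$ and two active users, the single-letter formula still fails. It is always correct to first order in $\tau$, and it is wrong at second order when the two largest peak powers are equal.

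Some ingredients have precedents. Our converse represents a type I counter as a type II counter [10] with dependent, nested pulses, using a randomized stopping rule of the kind found in Skorokhod embedding [11]. Reversing the sign of one user to exploit conditional correlation goes back to Ozarow [12]. Opposite input correlations that cancel at the output were used in [13] to improve the second-order term of a memoryless MAC. Here they change the capacity itself.

Section II gives the models. Sections III and IV prove the two directions of the dichotomy, and Section V treats continuous time. Section VI contains examples, and Section VII concludes.

## II. System Model

We write $[n]=\{1,\dots,n\}$, $Z^n=(Z_1,\dots,Z_n)$ and $\phi(x)=x\ln x$. The binary entropy function is $h_b$, and information is measured in nats.

There are $M\ge2$ users with independent messages and no feedback. User $m$ sends a waveform $0\le\Lambda_m(t)\le A_m$, where $0<A_m<\infty$. Photons arrive as a Poisson process of rate $\Lambda(t)=\Lambda_0+\sum_m\Lambda_m(t)$, where $\Lambda_0\ge0$ is the background rate. Put $\bar\Lambda=\Lambda_0+\sum_mA_m$. The capacity region under average error probability is $\mathcal C$, and the sum-rate capacity is $C_\Sigma$.

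### A. Sampled Receiver

Time is divided into slots of length $T_s$, and rates are per slot. Let $a_0=e^{-\Lambda_0T_s}$, $a_m=e^{-A_mT_s}$ and $q_*=\prod_{m=0}^Ma_m>0$. In slot $t$ define
$$S_{m,t}=\exp\Big(-\int_{(t-1)T_s}^{tT_s}\Lambda_m(s)\,ds\Big)\in[a_m,1],\qquad Q_t=a_0\prod_{m=1}^MS_{m,t}.$$
We regard $S_{m,t}$ as the input of user $m$, and $S^n$ denotes the inputs of all users. OOK means $S_{m,t}\in\{a_m,1\}$. Let $B_t$ indicate that a photon arrives in slot $t$. Given the inputs, the $B_t$ are independent with $\mathbb P(B_t=0)=Q_t$.

The detector is armed in slot 1. In an armed slot the output is $Z_t=B_t$. After a click ($Z_t=1$), the next $D$ slots are dead and have output $*$, and then the detector is armed again. Each click uses a fresh independent copy of $D\in\{0,1,\dots\}$. Put
$$u_k=\mathbb P(D\ge k),\qquad \bar d=\mathbb ED=\sum_{k\ge1}u_k<\infty .$$
The case $D=0$ is the channel of [1], with $T_s$ read as the length of its observation window. For fixed $D$, the symbol $*$ carries no information beyond the clicks.

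Let $G_t$ indicate that slot $t$ is armed, and let $L_t=\mathbb P(G_t=1\mid\text{inputs})$. Every dead slot is caused by exactly one earlier click, so
$$L_t+\sum_{j=1}^{t-1}u_j(1-Q_{t-j})L_{t-j}=1.\tag{1}$$
Summing over $t\le n$ gives, uniformly in the inputs,
$$n\le\sum_{t=1}^nL_t\big(1+\bar d(1-Q_t)\big)\le n+\sum_{i=0}^{n-1}\sum_{j>i}u_j=n+o(n).\tag{2}$$

For $\mu\in[0,1]^M$, consider one slot with independent OOK inputs and duty cycles $\mathbb P(S_m=a_m)=\mu_m$. Let $\hat p(\mu)=\mathbb P(B=1)$ and
$$r_{\mathcal J}(\mu)=\frac{I(S_{\mathcal J};B\mid S_{\mathcal J^c})}{1+\bar d\,\hat p(\mu)},\qquad\mathcal J\subseteq[M].$$
The single-letter region and sum rate are
$$\mathcal R_{SL}=\operatorname{conv}\bigcup_\mu\Big\{R\in\mathbb R_+^M:\sum_{m\in\mathcal J}R_m\le r_{\mathcal J}(\mu)\ \ \forall\mathcal J\Big\},\qquad C_{SL}=\max_\mu r_{[M]}(\mu).\tag{3}$$
Under i.i.d. OOK inputs, each armed slot contributes $I(S_{\mathcal J};B|S_{\mathcal J^c})$ to the conditional mutual information. By (2), the expected fraction of armed slots tends to $1/(1+\bar d\hat p)$. Lemma 4 in Appendix B and time sharing therefore give $\mathcal R_{SL}\subseteq\mathcal C$.

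### B. Continuous-Time Receiver

The detector is armed at time 0. A photon that finds it armed causes a click, followed by a fixed dead time $\tau$. The output is the set of click times, and rates are per unit time. We write $C_\Sigma(\tau)$ for the sum-rate capacity. The single-letter sum rate is
$$C_{SL}(\tau)=\max_\mu\frac{\mathbb E\phi(\Lambda)-\phi(\mathbb E\Lambda)}{1+\tau\,\mathbb E\Lambda},\tag{4}$$
where $\Lambda=\Lambda_0+\sum_m\Lambda_m$ and the $\Lambda_m\in\{0,A_m\}$ are independent with duty cycles $\mu_m$.

In either model, we say that *two users are active* if some maximizer $\mu$ in (3) or (4) has at least two coordinates in $(0,1)$.

**Lemma 1.** *Let $A_1\ge A_2\ge\dots\ge A_M$. In both models, including $\tau=0$, there is $A_{th}<A_1$, not depending on $A_2,\dots,A_M$, such that every maximizer has at least two coordinates in $(0,1)$ when $A_2>A_{th}$.*

*Proof:* See Appendix A-A.

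## III. Capacity Region for Renewal Dead Times

Define real numbers $f_1,f_2,\dots$ recursively by
$$u_k=\sum_{j=1}^kf_ju_{k-j},\qquad k\ge1.\tag{5}$$
The sequence $(u_k)$ is a *renewal sequence* if $f_k\ge0$ for all $k$. This is a condition on the tail of one dead time. Successive dead times are independent in all cases.

**Theorem 1.** *For the sampled receiver, if $(u_k)$ is a renewal sequence, then $\mathcal C=\mathcal R_{SL}$ for every $M$, all peak powers and every background rate.*

The proof has two steps.

In **Step 1**, we realize the detector so that being armed is the absence of photons in a random set of slots.

**Proposition 1.** *Let $(u_k)$ be a renewal sequence. There are a random object $\Omega$, independent of the inputs and photons, and sets $\mathcal A_t(\Omega)\subseteq[t-1]$ such that the detector can be realized with*
$$G_t=\mathbb 1\{B_s=0\text{ for all }s\in\mathcal A_t\}.\tag{6}$$
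*In this realization $G_t$ is a function of $(\Omega,Z^{t-1})$.*

*Proof:* See Appendix A-B.

In **Step 2**, we reveal $\Omega$ to the receiver. Given $\Omega$, the probability of the event in (6) factors over the users. The users thus remain independent in armed slots, which yields a single-letter converse. Appendix A-C gives the details.

## IV. Sum-Rate Capacity for All Other Dead Times

Call an OOK process *positive Markov* if there are $\ell\ge0$ and $\alpha>0$ with the following property. The law of each symbol given the past depends only on the last $\ell$ symbols, and it gives both levels probability at least $\alpha$. Time homogeneity is not required.

**Theorem 2.** *For the sampled receiver, suppose that $f_k<0$ for some $k$.*

*(a) If two users are active, then $C_\Sigma>C_{SL}$.*

*(b) If $D$ is bounded, then $\limsup_n\frac1nI(S^n;Z^n)<C_\Sigma$ for all independent OOK input processes of which at least two are positive Markov.*

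The proof again has two steps.

In **Step 1**, we show that the $f_j$ describe how past inputs affect the chance of being armed.

**Lemma 2.** *For every dead-time law,*
$$L_t=1-\sum_{j=1}^{t-1}f_j+\sum_{j=1}^{t-1}f_jQ_{t-j}L_{t-j}.\tag{7}$$

*Proof:* Let $U,F,L,H$ be the formal generating functions of $(u_k)_{k\ge0}$, $(f_k)_{k\ge1}$, $(L_t)_{t\ge1}$ and $(Q_tL_t)_{t\ge1}$. Equation (1) reads $UL-(U-1)H=z/(1-z)$, and (5) reads $1/U=1-F$. Hence $L-FH=(1-F)z/(1-z)$. ∎

In **Step 2**, we perturb two users in opposite directions at lag $k$. The output law stays fixed, and the mutual information is strictly convex in the size of the perturbation when $f_k<0$.

**Proposition 2.** *Let $f_k<0$. Take independent OOK inputs with users 1 and 2 positive Markov of order $\ell$, and put $N=k+1+\ell$. There is $c>0$ with the following property. For every multiple $n$ of $N$, there are two other choices of independent OOK inputs that induce the same law of $Z^n$, and whose mutual informations have average at least $I(S^n;Z^n)+cn$. If the original inputs are i.i.d. and $\ell=0$, each choice repeats a fixed law independently over blocks of length $N$.*

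*Proof:* See Appendix A-D.

*Proof of Theorem 2:* For (a), apply Proposition 2 to a maximizing i.i.d. input with two active users. By Lemma 4, both new information rates are achievable sum rates, and one of them is at least $C_{SL}+c$. For (b), combine Proposition 2 with Lemma 5. Restricting $n$ to multiples of $N$ does not change the upper limit, because one slot adds at most $\ln3$ to the information. ∎

Theorems 1 and 2 give the main result.

**Corollary 1.** *For the sampled receiver with two active users, the following are equivalent:*

1. *$\mathcal C=\mathcal R_{SL}$;*
2. *$C_\Sigma=C_{SL}$;*
3. *$\mathbb P(D\ge k)$, $k\ge0$, is a renewal sequence.*

Both $C_{SL}$ and the activity condition depend on $D$ only through $\bar d$. With two active users, the laws of a given mean that minimize the sum-rate capacity are therefore exactly those with renewal tails. This parallels the extremal role of exponential service in timing channels [14].

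## V. Sum-Rate Capacity in Continuous Time

The constant in Proposition 2 depends on the slot length, so the gain could conceivably vanish as $T_s\to0$. The next theorem shows that a gain remains in continuous time, and gives its order.

**Theorem 3.** *Consider the continuous-time receiver with fixed peak powers and background rate.*

*(a) There is a constant $c_0$ such that $C_{SL}(\tau)\le C_\Sigma(\tau)\le C_{SL}(\tau)+c_0\tau^2$ for $0<\tau\le1/\bar\Lambda$.*

*(b) For every $\tau>0$ at which two users are active, $C_\Sigma(\tau)>C_{SL}(\tau)$.*

*(c) Suppose every maximizer of (4) at $\tau=0$ has at least two coordinates in $(0,1)$, as holds when the two largest peak powers are equal. Then*
$$C_\Sigma(\tau)-C_{SL}(\tau)=\Theta(\tau^2)\qquad(\tau\to0).$$

*Proof:* See Appendices A-E and A-F.

For the lower bound, two users randomly modulate their duty cycles in two windows of width $w$ placed $\tau$ apart. One user repeats its modulation and the other reverses it. This gains information of order $w^3$, while the change in the output law costs only $O(w^4)$.

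## VI. Numerical Examples

*Renewal tails.* The geometric tail $u_k=\beta^k$ has $f_1=\beta$ and $f_k=0$ for $k>1$. By Kaluza's theorem [15], every positive tail with $u_k^2\le u_{k-1}u_{k+1}$ is a renewal sequence. The class is larger than this. For instance, $f_1=\frac12$, $f_2=\frac14$ and $f_k=0$ for $k>2$ give the tail $1,\frac12,\frac12,\frac38,\frac5{16},\dots$, which has mean 3 and a nonmonotone hazard rate.

*Other tails.* A renewal sequence satisfies $u_k\ge u_1^k$. Theorem 2 therefore applies to every bounded $D$ that is not identically zero, and to every $D$ with $\mathbb P(D\ge1)=1$. For fixed $D=d\ge1$ we have $f_{d+1}=-1$. With equal users, the fixed dead time $D=3$ thus has strictly larger sum-rate capacity than the preceding example, although the means agree.

*Three slots.* Let $M=2$, $D=1$, $\Lambda_0=0$ and $a_1=a_2=\frac12$. Write $x_t=1$ for on and $x_t=-1$ for off. Replace uniform inputs by
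$$P(x_1,x_2,x_3)=\tfrac18\big(1+9\zeta\,x_1x_3(1+3x_2)\big),$$
with $\zeta=\frac1{36}$ for user 1 and $\zeta=-\frac1{37}$ for user 2. The law of $Z^3$ is unchanged. By (9) below, $I(S^3;Z^3)$ increases by exactly
$$\tfrac{27}{64}\big(\tfrac1{36}-\tfrac1{37}\big)\ln\tfrac{27}4\approx6.0\times10^{-4}.$$

## VII. Conclusion

We have found the capacity region of the sampled photon-counting MAC for all finite-mean dead times with renewal tails. With two active users, no other such dead-time law obeys the single-letter formula. Under the same activity condition, a fixed dead time also violates the formula in continuous time.

Our perturbations are not optimized, and the gains they certify are small. The exact capacity for a fixed dead time remains open. Paralyzable detectors, and random dead times whose ends are hidden from the receiver, are not covered.

## Appendix A. Proofs of the Main Results

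### A. Proof of Lemma 1

In the sampled model put $p(\lambda)=1-e^{-\lambda T_s}$ and $\varphi=-h_b$. In continuous time put $p(\lambda)=\lambda$, $\varphi=\phi$ and $\bar d=\tau$. With $X=p(\Lambda)$, the objective in both cases is
$$r(\mu)=\frac{\mathbb E\varphi(X)-\varphi(\mathbb EX)}{1+\bar d\,\mathbb EX}.$$
Let $C_1>0$ be its maximum when only user 1 transmits. It is attained at some $\mu^\circ=(\mu_1,0,\dots,0)$ with $0<\mu_1<1$. Let $\bar x$ be the corresponding mean of $X$, and define the strictly convex function
$$g(x)=\varphi(x)-\varphi(\bar x)-\varphi'(\bar x)(x-\bar x)-C_1(1+\bar dx).$$
By convexity, $\Psi(\mu)=(r(\mu)-C_1)(1+\bar d\,\mathbb EX)$ is at most $\mathbb Eg(X)$. The two functions have the same value and gradient at $\mu^\circ$. Since $\Psi=\partial\Psi/\partial\mu_1=0$ there, $g$ vanishes at $p(\Lambda_0)$ and $p(\Lambda_0+A_1)$. It is negative between these points and positive beyond them.

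It follows that no user alone exceeds $C_1$. A user that is always on adds background. This raises the denominator of $r$. It cannot raise the numerator, by data processing in the sampled model and by $\mathbb E\ln\Lambda\le\ln\mathbb E\Lambda$ in continuous time. Hence $r(\mu)\le C_1$ whenever at most one coordinate lies in $(0,1)$.

On the other hand,
$$\frac{\partial\Psi}{\partial\mu_2}(\mu^\circ)=(1-\mu_1)\,g\big(p(\Lambda_0+A_2)\big)+\mu_1\,g\big(p(\Lambda_0+A_1+A_2)\big).$$
This is positive at $A_2=A_1$, and hence for nearby $A_2$. For such $A_2$ we have $\max r>C_1$. ∎

### B. Proof of Proposition 1

Put
$$\pi_k=\frac{f_k}{f_k+u_{k-1}-u_k}\in[0,1],$$
with $\pi_k=0$ if the denominator vanishes. Let $\Omega$ consist of independent coins $\xi_{s,t}\sim\mathrm{Bernoulli}(\pi_{t-s})$, $1\le s<t$.

Start with $\mathcal A_1=\emptyset$. To form $\mathcal A_t$, add $t-1$ to $\mathcal A_{t-1}$ and examine the elements from newest to oldest. If the examined element $s$ has $\xi_{s,t}=0$, delete it and continue. Otherwise stop, keeping $s$ and all older elements. The set $\mathcal A_t\cap[s,\infty)$ depends only on the coins $\xi_{s',t'}$ with $s\le s'<t'\le t$.

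*Lifetimes.* Let $D_s$ be the number of $t>s$ with $s\in\mathcal A_t$. Define
$$\tilde u_k=\mathbb P(D_s\ge k),\qquad\tilde f_k=\mathbb P(s\text{ is the newest element of }\mathcal A_{s+k}),$$
and let $e_k$ be the probability that $s$ is examined when $\mathcal A_{s+k}$ is formed. None of these depends on $s$, and
$$\tilde f_k=\pi_ke_k,\qquad\tilde u_{k-1}-\tilde u_k=(1-\pi_k)e_k.$$

Suppose the newest element of $\mathcal A_{s+k}$ is $s'>s$. No older element has been examined since $s'$ was added, so $s\in\mathcal A_{s+k}$ exactly when $s\in\mathcal A_{s'}$. The event $s\in\mathcal A_{s'}$ uses coins with first index below $s'$. The event that $s'$ is newest uses coins with first index at least $s'$. These events are independent, and therefore
$$\tilde u_k=\sum_{j=1}^k\tilde f_j\tilde u_{k-j}.$$
Assume inductively that $\tilde u_j=u_j$ and $\tilde f_j=f_j$ for $j<k$. Comparison with (5) gives $\tilde u_k-\tilde f_k=u_k-f_k$. Thus
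$$e_k=\tilde f_k+u_{k-1}-\tilde u_k=f_k+u_{k-1}-u_k,$$
so $\tilde f_k=f_k$ and $\tilde u_k=u_k$. Hence $D_s$ has the law of $D$.

*The detector.* Define $G_t$ by (6). If $G_s=1$ and $B_s=0$, then $G_{s+1}=1$, because $\mathcal A_{s+1}\subseteq\mathcal A_s\cup\{s\}$. If $G_s=1$ and $B_s=1$, then $G_t=0$ for $s<t\le s+D_s$. At $t=s+D_s+1$, the element $s$ and all newer ones have been deleted. Thus $\mathcal A_t\subseteq\mathcal A_s$ and $G_t=1$.

So (6) describes the detector that uses dead time $D_s$ after a click in slot $s$. In particular, $G_t$ is determined by $(\Omega,Z^{t-1})$. Finally, $Z^s$ involves only coins with first index below $s$, whereas $D_s$ involves only the others. Each click therefore receives a fresh independent dead time. ∎

### C. Proof of Theorem 1

Take a sequence of codes of rate vector $R$ with vanishing error probability. We use Fano's inequality, the independence of $\Omega$ from the inputs, and Proposition 1:
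$$\begin{aligned}
n\sum_{m\in\mathcal J}R_m-o(n)&\le I(S^n_{\mathcal J};Z^n\mid S^n_{\mathcal J^c},\Omega)\\
&\le\sum_{t=1}^n\Big(H(Z_t\mid S_{\mathcal J^c,t},\Omega,G_t)-\mathbb E[G_th_b(Q_t)]\Big)\\
&=\sum_{t=1}^n\mathbb E\big[G_tI_{\mathcal J}(t,\Omega)\big].
\end{aligned}$$
Here $I_{\mathcal J}(t,\omega)$ is $I(S_{\mathcal J,t};B_t|S_{\mathcal J^c,t})$ computed given $\Omega=\omega$ and $G_t=1$.

By (6),
$$\mathbb P(G_t=1\mid S^n,\Omega)=a_0^{|\mathcal A_t|}\prod_{m=1}^M\prod_{s\in\mathcal A_t}S_{m,s}.$$
Bayes' rule shows that the users are independent given $\Omega=\omega$ and $G_t=1$.

Under this conditional law, draw $S'_m\in\{a_m,1\}$ independently with $\mathbb E[S'_m|S_{m,t}]=S_{m,t}$. Let $\mu(t,\omega)$ be the resulting duty cycles. Since $Q_t$ is affine in each input, generating $B_t$ from $S'$ preserves its joint law with the original inputs. Independence and data processing give
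$$I_{\mathcal J}(t,\omega)=I(S_{\mathcal J,t};B_t,S_{\mathcal J^c,t})\le I(S'_{\mathcal J};B_t,S'_{\mathcal J^c})=\big(1+\bar d\hat p(\mu)\big)r_{\mathcal J}(\mu),$$
where $\mu=\mu(t,\omega)$. Moreover, $\hat p(\mu)$ is the conditional mean of $1-Q_t$.

Define a measure on duty-cycle vectors by
$$\nu_n(\cdot)=\frac1n\sum_{t=1}^n\mathbb E\Big[G_t\big(1+\bar d\hat p(\mu(t,\Omega))\big)\mathbb 1\{\mu(t,\Omega)\in\cdot\}\Big].$$
Its mass is $1+o(1)$ by (2), and $\sum_{m\in\mathcal J}R_m\le\int r_{\mathcal J}\,d\nu_n+o(1)$ for every $\mathcal J$.

Take nonnegative weights, relabeled so that $w_1\ge\dots\ge w_M\ge w_{M+1}=0$. Then
$$\sum_mw_mR_m\le\max_\mu\sum_{j=1}^M(w_j-w_{j+1})\,r_{[j]}(\mu).$$
The right side is attained by the successive-decoding point $R_j=r_{[j]}(\mu)-r_{[j-1]}(\mu)$ of $\mathcal R_{SL}$. That region is compact, convex and closed under decreasing coordinates in $\mathbb R_+^M$. Hence $R\in\mathcal R_{SL}$. ∎

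### D. Proof of Proposition 2

Let $n=KN$, $t_i=(i-1)N+1$ and $W_i=\{t_i,\dots,t_i+k\}$ for $i\in[K]$. For $\mathcal T\subseteq[n]$ put
$$\chi(\mathcal T)=\#\big\{i:\mathcal T\cap W_i=\{t_i,t_i+k\}\big\}.$$
The monomials $\prod_{t\in\mathcal T}s_t$ form a basis of the functions on $\{a_m,1\}^n$. If $P_m$ is the law of user $m\in\{1,2\}$, there is therefore a unique signed measure $P_m^\eta$ with
$$\int\prod_{t\in\mathcal T}s_t\,dP^\eta_m=e^{\eta\chi(\mathcal T)}\int\prod_{t\in\mathcal T}s_t\,dP_m\qquad\text{for all }\mathcal T.\tag{8}$$
Taking $\mathcal T=\emptyset$ shows that it has mass one.

*Positivity.* The map $P_m\mapsto P_m^\eta$ is a tensor product. It acts as the identity outside the windows. On each window it acts as a fixed square matrix of size $2^{k+1}$, which tends to the identity as $\eta\to0$.

The windows are separated by $\ell$ slots. Given the symbols outside them, they are independent under $P_m$, and each window pattern has conditional probability at least $\alpha^N$. Hence there is $\eta_0>0$, independent of $n$, such that $P_1^\eta$ and $P_2^\eta$ are probability laws for $|\eta|\le\eta_0$. For i.i.d. inputs they are products of identical block laws.

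*The output law.* Give user 1 the law $P_1^\eta$ and user 2 the law $P_2^{-\eta}$, and leave the others unchanged. By (8), every moment $\mathbb E\prod_{t\in\mathcal T}Q_t$ is unchanged. These moments determine the law of $B^n$, and hence that of $Z^n$.

*The information.* Given $Z^{t-1}$, the indicator $G_t$ is independent of the inputs. The mutual information is therefore
$$I_\eta=H(Z^n)-\sum_tH(G_t|Z^{t-1})-\sum_t\mathbb E_\eta[L_th_b(Q_t)],$$
and only the last sum depends on $\eta$.

Put $Y_t=a_0\prod_{m\ge3}S_{m,t}$. On $\{a_1,1\}\times\{a_2,1\}$ write
$$h_b(ys_1s_2)=\gamma_0(y)+\gamma_1(y)s_1+\gamma_2(y)s_2+\gamma_3(y)s_1s_2.$$
Solving for $\gamma_1$ gives
$$\gamma_1(y)=\frac{\psi(y)-\psi(a_1y)}{(1-a_1)(1-a_2)},\qquad\psi(x)=h_b(a_2x)-a_2h_b(x).$$
Since $\psi'(x)=a_2\big(h_b'(a_2x)-h_b'(x)\big)>0$, we have $\gamma_1>0$, and likewise $\gamma_2>0$. Let $\gamma>0$ be their minimum over the finitely many values of $Y_t$.

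By (7), $L_t$ is a linear combination of monomials $\prod_{s\in\mathcal T}Q_s$ with $\mathcal T\subseteq[t-1]$. Multiply one such monomial by the expansion of $h_b(Q_t)$ and take expectations. By (8), the $\gamma_0$ and $\gamma_3$ terms do not depend on $\eta$. The $\gamma_1$ and $\gamma_2$ terms acquire the factors $e^{\eta j}$ and $e^{-\eta j}$, where $j=\chi(\mathcal T\cup\{t\})-\chi(\mathcal T)$.

Because $\mathcal T\subseteq[t-1]$, we have $j=1$ if $t=t_i+k$ and $\max\mathcal T=t_i$ for some $i$, and $j=0$ otherwise. By (7), the terms of $L_{t_i+k}$ with $\max\mathcal T=t_i$ sum to $f_kQ_{t_i}L_{t_i}$. We obtain the exact formula
$$I_\eta-I_0=-f_k\big[b_1(e^\eta-1)+b_2(e^{-\eta}-1)\big],\tag{9}$$
where
$$b_m=\sum_{i=1}^K\mathbb E_0\big[L_{t_i}Q_{t_i}\gamma_m(Y_{t_i+k})S_{m,t_i+k}\big]\ge\frac{\gamma q_*^{N+2}K}{1+\bar d}.$$
The last inequality uses Lemma 3. Consequently
$$\tfrac12(I_{\eta_0}+I_{-\eta_0})-I_0=|f_k|(b_1+b_2)(\cosh\eta_0-1)\ge cn,$$
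with $c>0$ independent of $n$. ∎

### E. Proof of the Upper Bound in Theorem 3

Let $G(t)$ indicate that the detector is armed, and put $\Delta(x,y)=x\ln(x/y)-x+y$. Let $P^\rho$ be the output law on $[0,T]$ for a deterministic arrival rate $\rho(t)$ that is bounded and bounded away from zero.

Given the inputs, the clicks have intensity $G(t)\Lambda(t)$. Their likelihood ratio with respect to $P^\rho$ is [16]
$$\prod_{\text{clicks }t}\frac{\Lambda(t)}{\rho(t)}\ \exp\Big(-\int_0^TG(t)\big(\Lambda(t)-\rho(t)\big)dt\Big).\tag{10}$$
Taking the expected logarithm shows that the input–output mutual information is
$$I_T=\mathbb E\int_0^TG(t)\,\Delta(\Lambda(t),\rho(t))\,dt-\mathrm{KL}(P_Z\|P^\rho).\tag{11}$$
Counting armed and dead time gives
$$T\le\mathbb E\int_0^TG(t)\big(1+\tau\Lambda(t)\big)dt\le T+\tau.\tag{12}$$

Fix a code. Let $E_t$ be the event that no photon arrives in $[t-\tau,t)$. It implies $G(t)=1$. Its probability given the inputs factors over the users, so they are independent given $E_t$.

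Choose $\rho_0\in(0,\bar\Lambda)$ with $\rho_0(1+\ln(\bar\Lambda/\rho_0))\le C_{SL}(1/\bar\Lambda)$. Put $\lambda(t)=\mathbb E[\Lambda(t)|E_t]$ and $\rho(t)=\max\{\lambda(t),\rho_0\}$. We claim that, for $\tau\le1/\bar\Lambda$,
$$\mathbb E[\Delta(\Lambda(t),\rho(t))\mid E_t]\le C_{SL}(\tau)\big(1+\tau\lambda(t)\big).$$
If $\lambda(t)\ge\rho_0$, the left side equals $\mathbb E[\phi(\Lambda(t))|E_t]-\phi(\lambda(t))$. Replacing each input by an OOK input of the same mean cannot decrease it, so (4) applies. If $\lambda(t)<\rho_0$, the left side is at most $\rho_0(1+\ln(\bar\Lambda/\rho_0))\le C_{SL}(\tau)$.

If $G(t)=1$ but $E_t$ fails, then almost surely some photon in $[t-\tau,t)$ was missed. Another photon preceded it by at most $\tau$. The expected number of such pairs is at most $(\bar\Lambda\tau)^2$.

Let $\Delta_*$ be the maximum of $\Delta$ on $[0,\bar\Lambda]\times[\rho_0,\bar\Lambda]$. Equations (11) and (12) give
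$$I_T\le C_{SL}(\tau)(T+\tau)+\Delta_*\bar\Lambda^2\tau^2T.$$
Fano's inequality completes the proof. ∎

### F. Proof of the Lower Bounds in Theorem 3

Fix a maximizer $\mu$ of (4), and let $\rho=\mathbb E_\mu\Lambda>0$. Put $g(x)=\Delta(x,\rho)-C_{SL}(\tau)(1+\tau x)$. By (11) and (12), every input satisfies
$$I_T\ge C_{SL}(\tau)T+\mathbb E\int_0^TG(t)g(\Lambda(t))\,dt-\mathrm{KL}(P_Z\|P^\rho).\tag{13}$$
We call the last two quantities the gain and the loss.

By (4), the function $\mu'\mapsto\mathbb E_{\mu'}g(\Lambda)-\Delta(\mathbb E_{\mu'}\Lambda,\rho)$ is nonpositive and vanishes at $\mu$. Thus $\mathbb E_\mu g(\Lambda)=0$. Suppose, after relabeling, that $\mu_1,\mu_2\in(0,1)$. Then the derivatives of $\mathbb E_{\mu'}g(\Lambda)$ in these two coordinates also vanish at $\mu$.

This expectation is affine in each duty cycle. Shifting the mean rates of users 1 and 2 by $\delta_1$ and $\delta_2$ therefore gives
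$$\mathbb Eg(\Lambda)=\kappa\,\delta_1\delta_2.\tag{14}$$
Here $\kappa A_1A_2$ is an averaged mixed second difference of $\phi$ with steps $A_1$ and $A_2$. Since $\phi''\ge1/\bar\Lambda$, we have $\kappa\ge1/\bar\Lambda$. Also, $\kappa$ is bounded above in terms of the peak powers and $\Lambda_0$.

**Step 1: The inputs.** Let
$$\epsilon=\tfrac14\min_{m=1,2}A_m\min\{\mu_m,1-\mu_m\}\le\rho/8,\qquad0<w\le\min\{\tau,1/\bar\Lambda\}.$$
Put $v(t)=\epsilon w\,b(t/w)$, where $b(x)=x^2(1-x)^2$ on $[0,1]$ and $b=0$ elsewhere.

We use independent blocks of length $2\tau$. In each block, user $m\in\{1,2\}$ draws a private uniform sign $\theta_m$. Its mean rate is shifted by
$$\delta_m(t)=-\frac{\theta_mv'(t)}{1+\theta_mv(t)}$$
on the first window $[0,w]$. On the second window $[\tau,\tau+w]$ we use the same shifts, delayed by $\tau$, with $(\theta_1,-\theta_2)$ in place of $(\theta_1,\theta_2)$. There is no other shift. Since $|\delta_m|\le2\epsilon$, the duty cycles stay in $[0,1]$, and the mean total rate $\lambda_\theta=\rho+\delta_1+\delta_2$ is at least $\rho/2$.

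Divide the block into chips of length $h<\tau$. Given the signs, all users send independent OOK symbols in the chips, with the duty cycles prescribed at the start of each chip.

Let $\sigma\in[0,\tau]$ be the residual dead time at the start of a block. It is determined by past outputs and is independent of the inputs in that block. For every block and every $h$,
$$\mathbb P(\sigma=0)\ge e^{-\bar\Lambda\tau},\qquad\mathbb P(0<\sigma\le w)\le\bar\Lambda w.\tag{15}$$
By the chain rule, both the gain and the loss are sums over blocks of expectations of functions of $\sigma$.

**Step 2: The limit $h\to0$.** Given $\theta$ and $\sigma$, the average of (10) over the OOK symbols factors over the chips. Compare each factor with that of the waveform $\lambda_\theta$, which is Lipschitz. Their ratio is $1+O(h^2)$ for a chip without a click, and $1+O(h)$ for a chip with a click. Almost surely a chip has at most one click and a block has at most two. The block likelihood ratio thus converges uniformly to that of $\lambda_\theta$.

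The current chip affects $G(t)$ only if it contains a photon, which has probability $O(h)$. Hence (14) gives
$$\mathbb E[G(t)g(\Lambda(t))\mid\theta,\sigma]=\kappa\,\delta_1(t)\delta_2(t)\,\mathbb P(G(t)=1\mid\theta,\sigma)+O(h).$$
Up to errors that vanish with $h$ uniformly in $\sigma$, we may therefore use the arrival rate $\lambda_\theta$ and the gain $\kappa\,\mathbb E\int G\delta_1\delta_2\,dt$.

From now on, constants in $O(\cdot)$ depend only on the peak powers and $\Lambda_0$. Put
$$V=(1+\theta_1v)(1+\theta_2v),\qquad\tilde V=(1+\theta_1v)(1-\theta_2v).$$
For $0\le s\le t\le\tau$, the probability of no photon in $[s,t]$ is $e^{-\rho(t-s)}V(t)/V(s)$. For $[\tau+s,\tau+t]$, replace $V$ by $\tilde V$.

**Step 3: The gain.** In the first window, $V\delta_1\delta_2=\theta_1\theta_2v'^2$. For $\sigma\le t\le w$,
$$\mathbb E[G\delta_1\delta_2(t)\mid\sigma]=e^{-\rho(t-\sigma)}v'(t)^2\,\mathbb E\frac{\theta_1\theta_2}{V(\sigma)},\qquad\mathbb E\frac{\theta_1\theta_2}{V(\sigma)}=\frac{v(\sigma)^2}{(1-v(\sigma)^2)^2}.\tag{16}$$
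For $t<\sigma$ the detector is dead. The contribution of the first window is therefore nonnegative.

Now let $t\in[0,w]$. The detector is armed at $\tau+t$ in two cases. Either it has not clicked since $\sigma$, or it clicked at some $s\in[\sigma,t]$ and has seen no photon since $\tau+s$. In the second window, $\tilde V\delta_1\delta_2=-\theta_1\theta_2v'^2$. Hence
$$\mathbb E[G\delta_1\delta_2(\tau+t)\mid\sigma]=-e^{-\rho(t-\sigma)}v'(t)^2\,\mathbb E\bigg[\frac{\theta_1\theta_2}{V(\sigma)}\Big(e^{-\rho\tau}+\mathbb 1\{\sigma\le t\}\int_\sigma^t\frac{\rho V-V'}{\tilde V}\,ds\Big)\bigg].\tag{17}$$

*Case 1: $\sigma>w$.* Then $V(\sigma)=1$ and (17) vanishes.

*Case 2: $0<\sigma\le w$.* The term containing $e^{-\rho\tau}$ is $O(w^2)$ by (16). The integrand divided by $V(\sigma)$ equals $\rho-(\theta_1+\theta_2)v'+O(w)$, so its product with $\theta_1\theta_2$ has mean $O(w)$. Thus (17) is $O(w^2)$. Integrating over $t$ and using (15), this case contributes $O(w^4)$.

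*Case 3: $\sigma=0$.* The ratio $V/\tilde V$ does not depend on $\theta_1$, and
$$\frac{V'}{\tilde V}=\frac{\theta_1v'}{1+\theta_1v}\cdot\frac{1+\theta_2v}{1-\theta_2v}+\frac{\theta_2v'}{1-\theta_2v}.$$
It follows that
$$-\mathbb E\Big[\theta_1\theta_2\frac{\rho V-V'}{\tilde V}\Big]=\frac{2vv'}{(1-v^2)^2}=\Big(\frac{v^2}{1-v^2}\Big)'.$$
So (17) equals $e^{-\rho t}v'(t)^2v(t)^2/(1-v(t)^2)$.

Using (15) and $\rho w\le1$, the gain per block is at least
$$c_1\epsilon^4e^{-\bar\Lambda\tau}w^3-O(w^4),\qquad c_1=\frac1{e\bar\Lambda}\int_0^1b^2b'^2\,dx>0.\tag{18}$$

**Step 4: The loss.** Given $\theta$, the likelihood ratio (10) of a block is a product $X\tilde X$ of one factor for each window. Since $w\le\tau$, the armed part of a window is empty or is one interval $[s,t]$.

In the first window, $X=1$ if the armed part is empty. Otherwise
$$X=\begin{cases}1/V(s),&\text{if there is no click},\\ \big(V(t)-V'(t)/\rho\big)/V(s),&\text{if there is a click at }t.\end{cases}$$
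The same formulas with $\tilde V$ give $\tilde X$. By symmetry in the two signs, we can write
$$X=X_0+X_1(\theta_1+\theta_2)+X_2\theta_1\theta_2,\qquad\tilde X=\tilde X_0+\tilde X_1(\theta_1-\theta_2)-\tilde X_2\theta_1\theta_2.$$
Averaging over $\theta$ cancels the linear terms. The output likelihood ratio is
$$\bar X=X_0\tilde X_0-X_2\tilde X_2.$$

The formulas for $X$ give the following bounds, which also hold in the second window.

- In all cases, $X_0=1+O(w)$ and $X_2=O(w)$.
- Without a click, $X_0=1+O(w^2)$.
- If $s=0$, then $X_0=1$, because $\mathbb EV=1$ and $\mathbb EV'=0$.

Thus $\bar X=1+O(w^2)$ unless the detector both recovers and clicks within one window. On that exceptional event, $\bar X=1+O(w)$.

Recovery in the first window has probability at most $\bar\Lambda w$ by (15). Recovery in the second requires a click in the first. The exceptional event therefore has probability $O(w^2)$ under $P^\rho$, averaged over $\sigma$. Relative entropy is at most the $\chi^2$ divergence, so the loss per block is at most
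$$\mathbb E_\sigma\mathbb E_{P^\rho}(\bar X-1)^2=O(w^4).\tag{19}$$

**Step 5: The rate.** For each $h$, Lemma 4 shows that the information rate is an achievable sum rate. Let $h\to0$ and combine (13), (18) and (19):
$$C_\Sigma(\tau)\ge C_{SL}(\tau)+\frac{c_1\epsilon^4e^{-\bar\Lambda\tau}w^3-c_2w^4}{2\tau}.\tag{20}$$
The constant $c_2$ depends only on the peak powers and $\Lambda_0$.

Taking $w$ small proves (b). Under the hypothesis of (c), maximizers accumulate as $\tau\to0$ only at maximizers for $\tau=0$. By compactness, the two users can be chosen with $\epsilon$ bounded away from zero. Taking $w=\tau$ in (20) gives the lower bound in (c).

Finally, take $v\equiv0$. Step 2 then uses only $\mathbb E_\mu g(\Lambda)=0$ and needs no activity condition. The gain and the loss both vanish as $h\to0$, which gives the lower bound in (a). ∎

## Appendix B. Auxiliary Lemmas

**Lemma 3.** *For the sampled receiver, any inputs and any $N,K\ge1$,*
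$$\sum_{i=1}^K\mathbb EL_{(i-1)N+1}\ \ge\ \sum_{i=1}^K\mathbb P(Z_{iN}=0)\ \ge\ \frac{q_*^NK}{1+\bar d}.$$

*Proof:* The first inequality holds because $L_1=1$ and an output 0 is followed by an armed slot. By (2), the first $K$ blocks of length $N$ contain on average at least $KN/(1+\bar d)$ armed slots. So on average at least $K/(1+\bar d)$ of these blocks contain an armed slot. From the first such slot to the end of the block, no photon arrives with conditional probability at least $q_*^N$. ∎

**Lemma 4.** *Suppose the users are independent, and each repeats a finitely supported law independently over blocks of length $N$. Then the limits*
$$\mathcal I_{\mathcal J}=\lim\tfrac1nI(S^n_{\mathcal J};Z^n\mid S^n_{\mathcal J^c})$$
*exist along multiples of $N$. Every $R\ge0$ with $\sum_{m\in\mathcal J}R_m\le\mathcal I_{\mathcal J}$ for all $\mathcal J$ lies in $\mathcal C$, and $C_\Sigma\ge\mathcal I_{[M]}$. The same holds in continuous time for blocks of length at least $\tau$.*

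*Proof:* The channel law in a block depends on the past only through a state determined by past outputs. In the sampled model, the state is "fresh" initially and after an output 0. Otherwise it is the number of symbols $*$ since the last click. In continuous time, the state is the residual dead time, and "fresh" means zero.

The process regenerates at every fresh block boundary. The expected number of regenerations grows linearly, by Lemma 3 in the sampled model. In continuous time, each boundary is fresh with probability at least $e^{-\bar\Lambda\tau}$. By the elementary renewal theorem, cycles have finite mean length.

The state is a function of the outputs, and the inputs are independent across blocks. Hence the conditional information density $\imath_{\mathcal J}$ is a sum over blocks. Each term has bounded conditional absolute mean, because the block input alphabet is finite. By Wald's identity and the renewal–reward theorem, $\imath_{\mathcal J}/n$ converges almost surely to a constant, and its expectation converges to the same constant $\mathcal I_{\mathcal J}$.

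For any $\varepsilon>0$, random coding with threshold decoding, as in [17], has error probability at most
$$\sum_{\mathcal J}\Big[\mathbb P\Big(\imath_{\mathcal J}\le n\sum_{m\in\mathcal J}R_m+n\varepsilon\Big)+e^{-n\varepsilon}\Big].$$
The sum runs over nonempty sets of users with positive rates. Taking the closure proves the claim about $\mathcal C$.

The point $R_j=\mathcal I_{[j]}-\mathcal I_{[j-1]}$ satisfies all the constraints, by the chain rule and independence of the users. Its sum is $\mathcal I_{[M]}$. ∎

The last lemma is the usual indecomposability argument; compare [8].

**Lemma 5.** *If $D$ is bounded, then $C_\Sigma\ge\limsup_n\frac1n\max I(S^n;Z^n)$, where the maximum is over independent OOK inputs.*

*Proof:* Let $D\le d$. Run one detector from the fresh state and another from an arbitrary state, with outputs $Z^n$ and $\hat Z^n$. Use the same photons, and attach the same potential dead time to each slot. After $d$ consecutive slots without photons, both detectors are armed and their outputs agree from then on.

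Such a run occurs in the first $\lceil\sqrt n\rceil$ slots with probability $1-o(1)$, uniformly in the inputs. Hence $H(Z^n|\hat Z^n)=o(n)$, and $I(S^n;\hat Z^n)\ge I(S^n;Z^n)-o(n)$ for every initial state. Now apply Lemma 4 with block length $n$. ∎
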